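\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hind}{H_{\mathrm{ind}}}
\newcommand{\find}{f_{\mathrm{ind}}}

\title{Posterior collapse to independence for multivariate extreme value distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian inference for max-stable distributions becomes feasible when the partition that records which maxima occur together is treated as a latent variable. Dombry, Engelke and Oesting proved that this is asymptotically efficient in the usual parametric families. As a function of the spectral measure, their augmented likelihood has a conjugate nonparametric prior, the gamma process, and we ask what the posterior converges to under this prior. In every dimension, and for every true distribution with a positive density and finite mutual information, it converges to independence. The same holds for the Dirichlet process. More generally, under any species sampling prior with full support and a regular base measure, each limit of the posterior is carried by independence and by measures that dominate a multiple of the base measure. Smoothing with a logistic kernel recovers the spectral measure and the law of the partition, and in dimension $k$ with $N$ observations the critical bandwidth is $(\log N/N)^{1/(k-1)}$. In dimension two, observing the partitions also restores consistency.
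\end{abstract}

\section{Introduction}\label{sec:intro}

A central purpose of multivariate extreme value statistics is to decide whether large values of several variables tend to occur together. For a max-stable vector $Z=(Z_1,\dots,Z_k)$ with Fr\'echet margins, this dependence is encoded by a finite measure $H$ on the unit simplex, the spectral measure, through
\[
\mathbb P(Z\le z)=\exp\{-V(z)\},\qquad V(z)=\int\max_i\frac{w_i}{z_i}\,H(\dd w).
\]
The vector $Z$ is a maximum of Poisson points, often called storms. Grouping the components that come from the same storm gives a random partition $T$ of $\{1,\dots,k\}$. When $Z$ has a density, the pair $(Z,T)$ has the likelihood of \citet{ST05},
\begin{equation}\label{eq:ST}
L(z,\tau)=\exp\{-V(z)\}\prod_{A\in\tau}\omega(A,z),\qquad \omega(A,z)=-\partial_AV(z).
\end{equation}
Building on \citet{T16}, \citet{DEO17} use \eqref{eq:ST} with latent partitions for Bayesian inference from the maxima alone, and they obtain Bernstein--von Mises theorems for the standard parametric models.

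Both $V$ and $\omega$ are linear in $H$. The likelihood \eqref{eq:ST} therefore has the multiplicative intensity form for which gamma process priors are conjugate \citep{LW89}. This suggests dropping the parametric family and giving $H$ a gamma or Dirichlet process prior. These priors have full weak support, and the Dirichlet process is consistent when one samples directions from $H$ directly. Does the posterior still find $H$ when one samples maxima?

The nonparametric priors studied in extreme value theory are of a different kind, since they produce spectral densities \citep{GPS11,MPA16}. For Bernstein polynomial priors, \citet{PR22} prove consistency in any dimension. Their argument needs a dominated model, whereas a discrete $H$ gives $Z$ a singular component. The gamma process prior belongs to the class of infinitely divisible random exponent measures, for which \citet{B25} derives posterior representations. We know of no earlier result on its large-sample behavior for max-stable data.

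Discrete priors are known to fail in other problems. Examples are given by \citet{DF86} and \citet{L26}, and the closest to our setting is Pruitt's example for bivariate censored data, described in \citet{GHMR06}, where the limit mixes the truth with the prior guess. For direct sampling from a continuous law, \citet{J08}, \citet{JLL10} and \citet{DLP13} show that species sampling priors can likewise retain part of their base measure. In that setting, the priors that forget their base measure are the good ones.

In this paper we show that, for maxima, a species sampling prior that forgets its base measure also loses all dependence. The reason is that a block of $T$ with two elements requires an atom of $H$ exactly in line with the observation. For continuous data, a positive fraction of such blocks requires of the order of $N$ different atoms, which the gamma process penalizes at a rate $N\log N$. The posterior therefore explains almost all observations by $k$ separate storms. The expected log-likelihood of this single term of the density is maximized by independence, whatever the true law.

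Section~\ref{sec:metho} sets up the model. Section~\ref{sec:asymp} contains the collapse theorem, the dichotomy for general species sampling priors, and the results on smoothing and on observed partitions. The assumptions are checked for common priors and models in Section~\ref{sec:examples}. Section~\ref{sec:bayes} gives a consequence for Bayes factors, and Section~\ref{sec:disc} discusses what remains open.

\section{Methodology}\label{sec:metho}

\subsection{Spectral measures, storms and partitions}\label{subsec:model}

Fix $k\ge2$. Let $S$ be the unit simplex, with vertices $e_1,\dots,e_k$, and let $\mathcal M$ be the space of finite measures on $S$ with the weak topology. The sets $\{H:H(S)\le R\}$ are compact. We write $H(\psi)=\int\psi\,\dd H$ and work with $Y=1/Z$. For $y\in(0,\infty)^k$, put
\[
\ell_H(y)=\int\max_i(w_iy_i)\,H(\dd w),\qquad m_i(H)=\int w_i\,H(\dd w).
\]
Suppose that all $m_i(H)$ are positive. The storms $(t_n,w_n)$ form a Poisson process on $(0,\infty)\times S$ with intensity $\dd t\,H(\dd w)$, and $Y_i=\min_nt_n/w_{n,i}$. Each minimum is attained by a unique storm, and this defines $T$. We write $P_H$ for the law of $(Y,T)$, and also for that of $Y$. Then $P_H(Y>y)=e^{-\ell_H(y)}$, and $Z$ has unit Fr\'echet margins if all $m_i(H)$ equal one. Independence with such margins corresponds to
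\[
\Hind=\delta_{e_1}+\dots+\delta_{e_k},\qquad \find(y)=e^{-(y_1+\dots+y_k)}.
\]

For any $H\in\mathcal M$, define
\[
D_i(H,y)=\int w_i\one\{w_iy_i>w_jy_j\text{ for all }j\ne i\}\,H(\dd w),\qquad
s_H(y)=e^{-\ell_H(y)}\prod_{i=1}^kD_i(H,y).
\]
The function $D_i$ is jointly lower semicontinuous. For fixed $H$ and almost every $y$, Fubini's theorem shows that the sets $\{w:w_iy_i=w_jy_j>0\}$, $i\ne j$, are $H$-null. For these $y$, the map $D_i(\cdot,y)$ is continuous at $H$ and $D_i(H,y)=\partial_i\ell_H(y)$. The Mecke formula for $k$ distinct storms gives, as in \citet{DEM13},
\begin{equation}\label{eq:single}
P_H(Y\in\dd y,\ |T|=k)=s_H(y)\,\dd y .
\end{equation}
This holds whether or not $Y$ has a density.

We also need logistic smoothing, as in the model of \citet{RS12}. For $0\le\theta\le1/4$, mark each storm with an independent copy of $\xi=(E_i^{-\theta}/\Gamma(1-\theta))_{i\le k}$, where the $E_i$ are independent standard exponentials, and set $Y_i=\min_nt_n/(w_{n,i}\xi_{n,i})$. The spectral measure becomes
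\[
H^\theta(B)=\int\E\big[\|w\xi\|_1\one\{w\xi/\|w\xi\|_1\in B\}\big]H(\dd w),
\]
with $w\xi$ the componentwise product. Thus $H^0=H$, and for $\theta>0$,
\begin{equation}\label{eq:smooth}
\ell_{H^\theta}(y)=\int\Big\{\sum_i(w_iy_i)^{1/\theta}\Big\}^\theta H(\dd w).
\end{equation}
We have $m_i(H^\theta)=m_i(H)$. Since $\xi_i\to1$ in $L^1$, we have $H^\theta\to H_*$ as $(H,\theta)\to(H_*,0)$.

\subsection{Prior, data and posterior}

Under the prior $\Pi$, the measure $H=\sum_{a\ge1}J_a\delta_{W_a}$ is discrete and all $m_i(H)$ are positive. Given $H$, the pairs $(Y^l,T^l)$, $l\le N$, are independent with law $P_{H^{\theta_N}}$, where $\theta_N\to0$ is deterministic. We take $\theta_N=0$ unless stated otherwise.

Let $\sigma(l,i)$ be the index of the atom whose storm produces $Y^l_i$. Given $H$, this label equals $a$ with probability $J_aW_{a,i}/m_i(H)$. Let $K_N$ be the number of distinct labels and $M_N=\#\{l:|T^l|<k\}$. We denote the joint law of all these variables by $Q_N$, and their conditional law given $Y^1,\dots,Y^N$ by $\Pi_N$.

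The posterior $\Pi_N$ is evaluated at independent observations from a law $P_0$, with expectation $\E_0$. Throughout the paper we make the following assumption, which does not require max-stability.
\begin{itemize}
\item[(T)] $P_0$ has standard exponential margins and a density $f_0>0$, and $\Delta=\E_0\log(f_0/\find)(Y)<\infty$.
\end{itemize}
Let $S_{i,N}=\{w\in S:w_i\ge1-N^{-3}\}$. Our first condition on the prior is a mild support condition.
\begin{itemize}
\item[(A)] For every $\eta>0$, \ $\Pi\{H(S)\le k+\eta,\ H(S_{i,N})\ge1-\eta\text{ for all }i\}=e^{-o(N)}$.
\end{itemize}

Put $\mathcal Y_N=\{y:\max_iy_i\le N^2\min_iy_i\}$. By the Borel--Cantelli lemma, $l^{-3/2}\le Y_i^l\le l^{1/2}$ for all large $l$. Hence $Y^1,\dots,Y^N\in\mathcal Y_N$ for all large $N$, almost surely. If $y\in\mathcal Y_N$, $w\in S_{i,N}$ and $N\ge4$, then $\sum_{j\ne i}w_jy_j\le2w_iy_i/N$. Using the definition of $D_i$ when $\theta=0$, and differentiating \eqref{eq:smooth} otherwise, we get
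\begin{equation}\label{eq:floor}
D_i(H^\theta,y)\ge(1-3/N)\,H(S_{i,N}),\qquad y\in\mathcal Y_N .
\end{equation}
By \eqref{eq:single}, the $Q_N$-law of the data dominates the measure with density
\[
q_N(y^1,\dots,y^N)=\int\prod_{l=1}^Ns_{H^{\theta_N}}(y^l)\,\Pi(\dd H).
\]
Under (A), $q_N$ is positive everywhere, as one sees by applying \eqref{eq:floor} with a large index in place of $N$. Consequently, $\Pi_N$ is uniquely defined $P_0$-almost surely, and our results do not depend on the choice of a version.

\section{Asymptotic results}\label{sec:asymp}

We call a sequence of events $B_N$ \emph{negligible} if $\limsup_NN^{-1}\log\Pi_N(B_N)<0$, $P_0$-almost surely. We say that the posterior \emph{converges to} $H_*$ if $\{H\notin U\}$ is negligible for each neighborhood $U$ of $H_*$.

\subsection{Collapse to independence}

Let $d_{n,i}$ be the prior probability that $\sigma(1,i),\dots,\sigma(n,i)$ are all different. Our second condition is
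\begin{itemize}
\item[(B)] $d_{n,i}^{1/n}\to0$ as $n\to\infty$, for each $i$.
\end{itemize}
Gamma and Dirichlet processes satisfy (A) and (B), also after standardization to unit Fr\'echet margins; see Proposition~\ref{prop:priors}.

\begin{theorem}\label{thm:collapse}
Under (A) and (B), the posterior converges to $\Hind$. Moreover, $\{M_N>\varepsilon N\}$ is negligible for every $\varepsilon>0$.
\end{theorem}

\begin{remark}
The posterior law of every pairwise extremal coefficient thus concentrates at $2$, even when the true coefficient is close to $1$. The tests of \citet[Proposition~1]{DEO17} still separate such a truth from independence. The failure comes from the prior, which gives too little probability to data that look continuous.
\end{remark}

The limit is identified by the following inequality.

\begin{lemma}\label{lem:ineq}
For every $H\in\mathcal M\setminus\{\Hind\}$, we have $\E_0\log(s_H/\find)(Y)<0$.
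\end{lemma}

\begin{proof}
We use $\E_0Y_i=1$, the inequality $\log x\le x-1$, and the fact that the indicators in $D_1,\dots,D_k$ are disjoint. This gives
\begin{align*}
\E_0\log\frac{s_H}{\find}(Y)&=k-\E_0\ell_H(Y)+\sum_i\E_0\log D_i(H,Y)\\
&\le\sum_i\E_0D_i(H,Y)-\E_0\ell_H(Y)
\le\int\Big\{\max_iw_i-\E_0\max_i(w_iY_i)\Big\}H(\dd w).
\end{align*}
The last integrand is nonpositive. Since $f_0>0$, it vanishes only at the vertices. If the left-hand side is zero, then $H$ is carried by the vertices, so that $D_i(H,\cdot)=H(\{e_i\})$. Equality in $\log x\le x-1$ then forces $H(\{e_i\})=1$.
\end{proof}

Call a sequence $\mathcal E_N$ of sets of samples \emph{typical} if, $P_0$-almost surely, $(Y^1,\dots,Y^N)\in\mathcal E_N$ for all large $N$. Call $B_N$ \emph{rare} if
\[
\limsup_NN^{-1}\log Q_N(B_N\cap\mathcal E_N)<-\Delta
\]
for some typical $\mathcal E_N$. Finite unions of rare sequences are rare. The next lemma adapts the argument of \citet{S65} and \citet{B88} to our undominated model. It and Lemma~\ref{lem:local} hold for any sequence $\theta_N\to0$.

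\begin{lemma}\label{lem:transfer}
Assume (A) and put $F_N=\prod_lf_0(Y^l)$. Then $\liminf_NN^{-1}\log(q_N/F_N)\ge-\Delta$ almost surely, and every rare sequence is negligible.
\end{lemma}

\begin{proof}
Restrict the integral defining $q_N$ to the set in (A). By \eqref{eq:floor} and the bound $\ell_{H^\theta}(y)\le\sum_im_i(H)y_i$, for large $N$,
\[
q_N\ge e^{-o(N)}\{(1-3/N)(1-\eta)\}^{kN}\exp\Big\{-(k+\eta)\max_i\sum_lY_i^l\Big\}.
\]
Letting $\eta\to0$ gives $\liminf N^{-1}\log q_N\ge-k$. Since $N^{-1}\log F_N\to\Delta-k$, the first claim follows. Next,
\[
\E_0\big[\one_{\mathcal E_N}\Pi_N(B_N)\,q_N/F_N\big]=\int_{\mathcal E_N}\Pi_N(B_N)\,q_N\le Q_N(B_N\cap\mathcal E_N).
\]
By Markov's inequality and the Borel--Cantelli lemma, $\Pi_N(B_N)\le N^2Q_N(B_N\cap\mathcal E_N)F_N/q_N$ for all large $N$, almost surely. This proves the second claim.
\end{proof}

\begin{lemma}\label{lem:local}
\begin{itemize}
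\item[(i)] If $R$ is large enough, then $\{H(S)>R\}$ is rare.
\item[(ii)] If $D_i(H_*,y)=0$ for some $i$ and $y$, then $\{H\in U\}$ is rare for some neighborhood $U$ of $H_*$.
\item[(iii)] If $H_*\ne\Hind$, then $\{H\in U,\ M_N\le\varepsilon N\}$ is rare for some neighborhood $U$ of $H_*$ and some $\varepsilon>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B$ be a set with $p=P_0(B)/2>0$. It is typical that at least $pN$ observations fall in $B$. Given $H$, this event has $Q_N$-probability at most $2^NP_{H^{\theta_N}}(B)^{pN}$. For (i) and (ii), it therefore suffices to find $B$ for which $P_{H^\theta}(B)$ can be made arbitrarily small.

For (i), take $B=(1,\infty)^k$, so that $P_{H^\theta}(B)\le e^{-H(S)/k}$. For (ii), let $y'$ be $y$ with its $i$th coordinate halved, and take $B=\{x:x>y',\ x_i\le y_i\}$. The assumption implies $\ell_{H_*}(y')=\ell_{H_*}(y)$. Hence $P_{H^\theta}(B)=e^{-\ell_{H^\theta}(y')}-e^{-\ell_{H^\theta}(y)}$ tends to zero as $(H,\theta)\to(H_*,0)$.

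For (iii), we may assume by (ii) that $s_{H_*}>0$, and so all $m_i(H_*)>0$. Lemma~\ref{lem:ineq} gives $\E_0\log(f_0/s_{H_*})>\Delta$. The Donsker--Varadhan formula states that this expectation is the supremum of $\E_0\varphi-\log\int e^\varphi s_{H_*}$ over bounded measurable $\varphi$. Choose $\varphi$ and $\eta>0$ for which this difference exceeds $\Delta+3\eta$.

As $(H,\theta)\to(H_*,0)$, we have $s_{H^\theta}\to s_{H_*}$ almost everywhere. The convergence is dominated, because $s_{H^\theta}(y)\le\prod_im_i(H)\exp\{-\max_im_i(H)y_i\}$. So there are $U$ and $\lambda>0$ such that, for $H\in U$ and large $N$,
\[
\int e^{\varphi(Y)-\lambda\one\{|T|<k\}}\,\dd P_{H^{\theta_N}}
\le\int e^\varphi s_{H^{\theta_N}}+e^{\|\varphi\|_\infty-\lambda}
\le e^{\E_0\varphi-\Delta-2\eta}.
\]
The event $\mathcal E_N=\{\sum_l\varphi(Y^l)\ge N(\E_0\varphi-\eta)\}$ is typical. The exponential Markov inequality yields
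\[
Q_N(H\in U,\ M_N\le\varepsilon N,\ \mathcal E_N)\le e^{-N(\Delta+\eta-\lambda\varepsilon)},
\]
and we take $\varepsilon<\eta/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
If $K_N>k(n-1)$, then for some $i$ the labels $\sigma(\cdot,i)$ take at least $n$ values. Hence
\begin{equation}\label{eq:labels}
Q_N\{K_N>k(n-1)\}\le\binom Nn\sum_id_{n,i}.
\end{equation}
With $n=\lceil\varepsilon N/k\rceil$, condition (B) shows that $\{K_N>\varepsilon N\}$ is rare for every $\varepsilon>0$.

It is typical that, for each $i<j$, the $N$ ratios $Y^l_i/Y^l_j$ are distinct. If $i$ and $j$ lie in one block of $T^l$, with label $a$, then $Y_i^l/Y_j^l=W_{a,j}/W_{a,i}$. On this typical event, each triple $(a,i,j)$ thus occurs for at most one $l$, and
\begin{equation}\label{eq:MK}
M_N\le\binom k2K_N .
\end{equation}
So $\{M_N>\varepsilon N\}$ is rare for every $\varepsilon>0$. By Lemma~\ref{lem:local}(iii), every $H_*\ne\Hind$ then has a neighborhood $U$ for which $\{H\in U\}$ is rare. By Lemma~\ref{lem:local}(i) and compactness, the complement of any neighborhood of $\Hind$ is rare. Lemma~\ref{lem:transfer} completes the proof.
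\end{proof}

\subsection{General species sampling priors}

One might try to avoid the collapse by using weights that decay more slowly, such as those of a Pitman--Yor process. We call $\Pi$ a \emph{species sampling prior} with base measure $G$ if the $W_a$ are independent with law $G$ and independent of $J=(J_a)$. The sequence $J$ may have any law on the nonzero summable nonnegative sequences. The remaining theorems of this section are proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:dichotomy}
Let $\Pi$ be a species sampling prior that satisfies (A), and suppose that $G$ has a bounded density. Put
\[
\mathcal L=\{\Hind\}\cup\{H:H\ge\delta G\text{ for some }\delta>0\}.
\]
Then every $H_*\notin\mathcal L$ has a neighborhood $U$ for which $\{H\in U\}$ is negligible. Almost surely, the posterior laws of $H$ are tight and all their weak limit points are carried by $\mathcal L$.
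\end{theorem}

In particular, if $P_0=P_{H_0}$ with $H_0\notin\mathcal L$, no choice of weights makes such a prior consistent. Proposition~\ref{prop:models} shows that this covers much of the standard parametric range.

\subsection{Smoothing with the logistic kernel}

From now on, \emph{the gamma prior} is the gamma process whose shape measure $\alpha$ has a density on $S$ bounded away from zero and infinity. Under this prior, disjoint sets have independent masses, and $H(B)$ is gamma distributed with shape $\alpha(B)$ and scale one. For $\theta_N>0$, all the laws $P_{H^{\theta_N}}$ have densities, and $\Pi_N$ is an ordinary full-likelihood posterior.

\begin{theorem}\label{thm:smooth}
Let $\Pi$ be the gamma prior, and let $0<\theta_N\to0$.
\begin{itemize}
\item[(i)] Suppose that $\theta_N^jN/\log N\to0$, where $1\le j\le k-1$. For every $\varepsilon>0$, the event that more than $\varepsilon N$ of the $T^l$ contain a block of size greater than $j$ is negligible. If $j=1$, the posterior converges to $\Hind$.
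\item[(ii)] Suppose that $\theta_N^{k-1}N/\log N\to\infty$ and that $P_0=P_{H_0}$, where $H_0$ has a density. Then the posterior converges to $H_0$. For every partition $\tau$ and $\varepsilon>0$, the event
\[
\big|N^{-1}\#\{l:T^l=\tau\}-P_{H_0}(T=\tau)\big|>\varepsilon
\]
is negligible.
\end{itemize}
\end{theorem}

\begin{remark}
If $H_0$ has a density, then $P_{H_0}(|T|=1)>0$. Part (i) with $j=k-1$ therefore shows that $(\log N/N)^{1/(k-1)}$ is the exact order of bandwidth needed for the joint conclusion of (ii). For $k=2$, the limit of the posterior passes from $H_0$ to $\Hind$ at this order.
\end{remark}

\subsection{Observed partitions}

In dimension two, the collapse is due entirely to the partitions being latent.

\begin{theorem}\label{thm:observed}
Let $k=2$, let $\Pi$ be the gamma prior and let $\theta_N=0$. Suppose that the pairs $(Y^l,T^l)$ are drawn from $P_{H_0}$, where $H_0$ has a density apart from possible atoms at the vertices. Then the posterior given $(Y^l,T^l)_{l\le N}$ converges to $H_0$.
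\end{theorem}

\section{Examples}\label{sec:examples}

The two propositions of this section are proved in Appendix~\ref{app:examples}.

\subsection{Priors}

The \emph{standardization} of $H$ is the spectral measure with $\ell$-function $y\mapsto\ell_H(y_1/m_1(H),\dots,y_k/m_k(H))$. It has the same copula as $H$ and unit Fr\'echet margins.

\begin{proposition}\label{prop:priors}
\begin{itemize}
\item[(i)] A species sampling prior satisfies (A) if $\Hind$ is in its weak support and $G$ has a density bounded away from zero. So does its standardization.
\item[(ii)] The gamma prior, $k$ times the Dirichlet process with parameter $\alpha$, and their common standardization satisfy (A) and (B), with
\begin{equation}\label{eq:dn}
d_{n,i}\le\alpha(S)^{n-1}/(n-1)!\,.
\end{equation}
\end{itemize}
\end{proposition}

Part (i) applies to generalized gamma processes and to $k$ times a Pitman--Yor process. Condition (B) also holds for max-linear models whose number of factors has Poisson tails, since $d_{n,i}$ is at most the probability of having $n$ or more factors.

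\subsection{Max-stable models}

We use the four families of \citet[Section~4]{DEO17}, with nondegenerate parameter matrices, and write $\beta\in(0,1)$ for the logistic parameter.

\begin{proposition}\label{prop:models}
The logistic, Dirichlet, extremal-$t$ and H\"usler--Reiss distributions satisfy (T). If $G$ has a density bounded away from zero, then $H_0\notin\mathcal L$ for every H\"usler--Reiss model, every Dirichlet model with a parameter greater than one, and every logistic model with $\beta<(k-1)/2$.
\end{proposition}

\section{Bayesian model comparison}\label{sec:bayes}

\citet{DEO17} propose Bayes factors for comparing max-stable models. A natural use is to check a fitted model against a nonparametric alternative. Such comparisons are already delicate for the Dirichlet process under direct sampling \citep{CP96}. Here the alternative behaves, on the exponential scale, exactly like the independence model. Let $\bar f_N\ge q_N$ be the density of the absolutely continuous part of the $Q_N$-law of the data.

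\begin{corollary}
Assume (A) and (B), and let $f$ be a density with $\E_0|\log f(Y)|<\infty$. Then, almost surely,
\[
\frac1N\log\frac{\prod_lf(Y^l)}{\bar f_N(Y^1,\dots,Y^N)}\longrightarrow\E_0\log\frac f{\find}(Y).
\]
\end{corollary}

Thus a false model wins with an exponentially large Bayes factor as soon as it is closer to the truth than independence is, in Kullback--Leibler divergence.

\begin{proof}
We must show that $N^{-1}\log(\bar f_N/F_N)\to-\Delta$. Lemma~\ref{lem:transfer} gives the lower bound. For $\Delta'<\Delta$, the proof of Lemma~\ref{lem:local}(iii) applies also to $H_*=\Hind$ once $\Delta$ is replaced by $\Delta'$. Combining this with the rare events in the proof of Theorem~\ref{thm:collapse}, we obtain typical $\mathcal E_N$ with $Q_N(\mathcal E_N)\le e^{-N\Delta'}$ for large $N$. Since $\E_0[\one_{\mathcal E_N}\bar f_N/F_N]\le Q_N(\mathcal E_N)$, the upper bound follows from Markov's inequality and the Borel--Cantelli lemma.
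\end{proof}

\section{Discussion}\label{sec:disc}

The conjugate prior for the latent partition likelihood leads to the conclusion that extremes never occur together, however strongly the data indicate otherwise. Changing the weights can at best replace this error by a lasting contribution from the base measure. Smoothing removes the problem, but the bandwidth must be large enough for a single atom to account for many observations. This is a real restriction in moderate dimension, because $(\log N/N)^{1/(k-1)}$ decreases very slowly.

We have not settled three points. For priors that violate (B), Theorem~\ref{thm:dichotomy} does not say which elements of $\mathcal L$ occur as limits. For $k\ge3$ and bandwidths between $\log N/N$ and $(\log N/N)^{1/(k-1)}$, Theorem~\ref{thm:smooth} shows that the imputed partitions are wrong, but it does not identify the limit of $H$. Finally, Theorem~\ref{thm:observed} is restricted to $k=2$. In higher dimensions an observed block may reveal only part of the direction of a storm, which resembles the situation in Pruitt's example.

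\appendix

\section{Proofs postponed from Section~\ref{sec:asymp}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

If the posterior stays away from independence, it uses of the order of $N$ atoms. We show that many of these can be released at a bounded cost per atom, after which their locations are essentially drawn from $G$. Comparisons of this kind between neighboring latent configurations were used for mixture models by \citet{MH14}.

\medskip\noindent\emph{Step 1: the posterior.}
The \emph{pattern} of atom $a$ is $\mathbf A=(A_l)_{l\le N}$, where $A_l=\{i:\sigma(l,i)=a\}$. Let $n(\mathbf A)$ be the number of nonempty $A_l$, and put $i_l=\min A_l$ for these. With $x^l=\log y^l$, an atom with pattern $\mathbf A$ and location $w$ satisfies
\begin{equation}\label{eq:ties}
\log w_i-\log w_{i_l}=x^l_{i_l}-x^l_i,\qquad i\in A_l\setminus\{i_l\},\quad l\le N.
\end{equation}
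Form a multigraph on $\{1,\dots,k\}$ with an edge $\{i_l,i\}$ for each equation. A cycle imposes a nontrivial linear relation on $x$. Labelings in which some atom has a cycle thus contribute only on a Lebesgue null set of data, and we discard them.

For a forest, the left-hand sides of \eqref{eq:ties} have a joint density under $G$. Let $g_{\mathbf A}$ be its value at the right-hand sides, and let $G_{\mathbf A}$ be the conditional law of $w$ given \eqref{eq:ties}. If there are no equations, set $g_{\mathbf A}=1$ and $G_{\mathbf A}=G$. Choose $b\ge1$ such that $G$ is at most $b$ times the uniform law. Under the uniform law, the left-hand sides are differences of independent variables $\log E_i$, whose density is less than one. Revealing these variables outward from a root of each tree shows that we may take $g_{\mathbf A}\le b$.

Put $\Sigma(w)=\sum_l\max_i(w_iy^l_i)$ and
\[
\mu_{a,\mathbf A}(\dd w)=g_{\mathbf A}\,e^{-J_a\Sigma(w)}
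\prod_{l:A_l\ne\emptyset}\Big[J_aw_{i_l}y^l_{i_l}\one\{w_jy_j^l<w_{i_l}y^l_{i_l}\text{ for all }j\notin A_l\}\Big]G_{\mathbf A}(\dd w).
\]
For almost all data, the posterior of $(J,\sigma,W)$ is proportional to
\begin{equation}\label{eq:post}
\Pi(\dd J)\bigotimes_a\mu_{a,\mathbf A_a}(\dd W_a),
\end{equation}
where the patterns $\mathbf A_a$ cover each pair $(l,i)$ exactly once. Indeed, in observation $l$ only the first storm of atom $a$ matters, and its time $t$ is exponential with rate $J_a$. If $A_l$ is empty, then $t$ must exceed $\max_iW_{a,i}y_i^l$. Otherwise $t$ equals this maximum, which is attained exactly on $A_l$, and $\dd t=W_{a,i_l}y^l_{i_l}\,\dd x^l_{i_l}$. The other coordinates of $x$ are determined by \eqref{eq:ties}, which contributes the factors $g_{\mathbf A}G_{\mathbf A}$.

\medskip\noindent\emph{Step 2: removable atoms.}
Let $H_*\notin\mathcal L$. By Lemmas~\ref{lem:transfer} and~\ref{lem:local}(ii), we may assume that $D_i(H_*,y)>0$ for all $i$ and $y$. By Lemma~\ref{lem:local}(iii) and \eqref{eq:MK}, there are a neighborhood $U_0$ of $H_*$ and $\varepsilon\in(0,1)$ such that $\{H\in U_0,\ K_N\le\varepsilon N\}$ is negligible.

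Choose $\mathcal K=[1/L,L]^k$ with $P_0(\mathcal K^c)<\varepsilon/(4k)$. By lower semicontinuity and compactness, we can shrink $U_0$ and find $c\in(0,1)$ and $R<\infty$ such that
\[
H(S)\le R,\qquad y_iD_i(H,y)\ge2c\qquad(H\in U_0,\ y\in\mathcal K,\ i\le k).
\]
Almost surely, for large $N$, at most $\varepsilon N/(4k)$ observations lie outside $\mathcal K$, and $\Sigma\le2kN$. Fix such data, and put $\rho=4k/\varepsilon$ and $C=4R/\varepsilon$.

Call atom $a$ \emph{removable} if $1\le n(\mathbf A_a)\le\rho$, $J_a\le C/N$, and all observations that use it lie in $\mathcal K$. When $H\in U_0$, each of the three requirements excludes at most $\varepsilon N/4$ used atoms. On $\{H\in U_0,\ K_N>\varepsilon N\}$, there are therefore at least $\varepsilon N/4$ removable atoms. If $J_a\le C/N$, summing over the patterns that make $a$ removable gives
\begin{equation}\label{eq:patterns}
\sum_{\mathbf A}\mu_{a,\mathbf A}(S)\le b\sum_{1\le n\le\rho}(2^kNLJ_a)^n\le C_1NJ_a,
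\end{equation}
where $C_1$ depends only on $b,k,L,\rho$ and $C$.

Set $C_2=C_1e^{2kC}c^{-k\rho}$ and $\delta=\varepsilon/(32C_2)$. As $H_*$ does not dominate $\delta G$, there is a continuous $\psi:S\to[0,1]$ with $H_*(\psi)<\delta G(\psi)$. Define
\[
U=U_0\cap\{H:H(\psi)<\delta G(\psi)\},\qquad B_N=\{H\in U,\ K_N>\varepsilon N\}.
\]
It remains to prove that $B_N$ is negligible.

\medskip\noindent\emph{Step 3: releasing atoms.}
Choose $\kappa>0$ with $\kappa\le\varepsilon/8$, $\kappa CL\le c$ and $\kappa C\le\delta G(\psi)$, and put $p=\lfloor\kappa N\rfloor$. For a set $F$ of $p$ indices, let $B_F$ be the event that $B_N$ holds and all atoms in $F$ are removable. Counting subsets of the removable atoms gives
\begin{equation}\label{eq:count}
\frac{(\varepsilon N/8)^p}{p!}\,\Pi_N(B_N)\le\sum_F\Pi_N(B_F).
\end{equation}

Fix $J$ and $F$, with $J_a\le C/N$ for $a\in F$, and let $\mu_J$ be the measure on $(\sigma,W)$ in \eqref{eq:post}. By an \emph{outside configuration} we mean the patterns and locations of the atoms not in $F$, weighted by $\bigotimes_{a\notin F}\mu_{a,\mathbf A_a}$. Put $H^-=\sum_{a\notin F}J_a\delta_{W_a}$. Let $\Lambda$ be the total weight of the outside configurations that cover every pair $(l,i)$ exactly once and satisfy $H^-(\psi)\le\delta G(\psi)$.

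Now fix the patterns of the atoms in $F$, and let $O$ be the set of pairs that they cover. On $B_F$, we have $|O|\le k\rho p$ and
\[
y_i^lD_i(H^-,y^l)\ge2c-LpC/N\ge c,\qquad(l,i)\in O.
\]
Reassign each $(l,i)\in O$ to an atom $a\notin F$ for which $i$ is the unique maximizer of $j\mapsto W_{a,j}y_j^l$. Such an atom was not used in observation $l$: a nonempty $A_l$ equals the set of maximizers, and $(l,i)$ was covered by $F$. Different $i$ in the same observation receive different atoms. Each reassignment thus adds a singleton to a pattern, leaves \eqref{eq:ties} unchanged, and multiplies the weight by $J_aW_{a,i}y_i^l$. Summing over all reassignments multiplies the weight by
\[
\prod_{(l,i)\in O}y_i^lD_i(H^-,y^l)\ge c^{k\rho p}.
\]
The resulting configurations are counted in $\Lambda$, and, since $O$ is fixed, each of them determines the configuration it came from. The outside configurations compatible with $B_F$ and with the fixed patterns therefore have total weight at most $c^{-k\rho p}\Lambda$. Summing over the patterns of the atoms in $F$ by \eqref{eq:patterns}, we obtain
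\[
\mu_J(B_F)\le c^{-k\rho p}\Lambda\prod_{a\in F}C_1NJ_a .
\]

Conversely, complete a configuration counted in $\Lambda$ by leaving the atoms in $F$ unused. Wherever they are located, $H(\psi)\le2\delta G(\psi)$. Since $\mu_{a,\emptyset}\ge e^{-2kC}G$ for $a\in F$,
\[
\int\one\{H(\psi)\le2\delta G(\psi)\}\prod_{a\in F}\psi(W_a)\,\dd\mu_J\ge\Lambda\{e^{-2kC}G(\psi)\}^p .
\]
The last two displays give
\[
\mu_J(B_F)\le\Big\{\frac{C_2N}{G(\psi)}\Big\}^p\int\one\{H(\psi)\le2\delta G(\psi)\}\prod_{a\in F}J_a\psi(W_a)\,\dd\mu_J .
\]
This also holds if $J_a>C/N$ for some $a\in F$, because the left-hand side is then zero. We integrate over $J$, normalize, and use $\sum_F\prod_{a\in F}J_a\psi(W_a)\le H(\psi)^p/p!$. The result is $\sum_F\Pi_N(B_F)\le(2\delta C_2N)^p/p!$. By \eqref{eq:count},
\[
\Pi_N(B_N)\le(16\delta C_2/\varepsilon)^p=2^{-\lfloor\kappa N\rfloor},
\]
which proves the first assertion.

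Tightness follows from Lemma~\ref{lem:local}(i). Since $\mathcal M$ is separable and metrizable, countably many open sets $U$ as above cover $\mathcal M\setminus\mathcal L$. By the portmanteau theorem, every limit point gives each of them mass zero. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

\noindent\emph{Part (i).}
Choose $n=n_N$ such that $n\log N/N\to\infty$, $n/N\to0$ and $n\theta_N^j\to0$. By \eqref{eq:labels} and \eqref{eq:dn},
\[
Q_N(K_N>kn)\le\exp\{-n\log(n^2/N)+O(n)\},
\]
so $\{K_N>kn\}$ is rare.

Call an observation \emph{noisy} if one of the storms that produce it has $\max_{i,i'}|\log(\xi_i/\xi_{i'})|>C\theta_N$. The mark of the storm that produces $Y_i$ has the law of $\xi$ size-biased by $\xi_i$. Given $H$, observations are therefore independently noisy with probability at most
\[
k\,\E\big[\xi_1\one\{\max\nolimits_{i,i'}|\log(E_i/E_{i'})|>C\}\big].
\]
Since $\E\xi_1^2\le\Gamma(1/2)$, this tends to zero as $C\to\infty$, uniformly in $N$. By the binomial bound in the proof of Lemma~\ref{lem:local}, we can fix $C$ so that having more than $\varepsilon N/2$ noisy observations is rare.

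Fix distinct indices $i_0,\dots,i_j$, and put $X^l=(\log(Y^l_{i_s}/Y^l_{i_0}))_{s=1}^j$. If observation $l$ is not noisy and these indices lie in one block, then $X^l$ lies in a cube of side $2C\theta_N$ that depends only on the atom of that block. Divide $\mathbb R^j$ into cells of side $\theta_N$. When $K_N\le kn$, all such $X^l$ lie in a union of at most $n'=O(n)$ cells.

Such unions have volume $O(n\theta_N^j)\to0$. As $X^1$ has a density under $P_0$, their probabilities tend to zero uniformly. They cut at most $v_N=\sum_{s\le n'}\binom Ns=e^{o(N)}$ different subsets out of any $N$ points. The Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{DGL96} bounds by $8v_Ne^{-Nt^2/32}$ the probability that the empirical frequency of some such union differs from its probability by more than $t$. It is thus typical that every such union contains at most $\varepsilon N/2^{k+1}$ of the $X^l$.

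Summing over the at most $2^k$ index sets shows that the event in (i) is rare, and hence negligible. For $j=1$, this event is $\{M_N>\varepsilon N\}$, and we conclude as for Theorem~\ref{thm:collapse}.

\medskip\noindent\emph{Part (ii).}
Write $f_H$ for the density of $Y$ under $P_{H^{\theta_N}}$, so that $\bar f_N=\int\prod_lf_H(Y^l)\,\Pi(\dd H)$. We first show that, almost surely,
\begin{equation}\label{eq:evidence}
\liminf_NN^{-1}\log(\bar f_N/F_N)\ge0.
\end{equation}

Identify the interior of $S$ with $\mathbb R^{k-1}$ through $(\log(w_i/w_k))_{i<k}$. Fix a small $\eta>0$ and a cube outside which $H_0$ has mass at most $\eta$. By assumption, we can divide this cube into $n$ congruent cells of diameter $o(\theta_N)$, with $n\log n=o(N)$. Let $\mathcal B_N$ be the set of $H$ such that
\[
|H(c)-H_0(c)|\le\eta/n\ \text{ for each cell }c,\qquad \eta\le H(S_{i,N})\le2\eta\ \text{ for each }i,
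\]
and the rest of $S$ has mass at most $\eta$. A gamma density with shape $u\le1$ is at least $u/e$ on $(0,1]$. Since $\alpha(c)\asymp1/n$, $\max_cH_0(c)\to0$ and $\alpha(S_{i,N})\asymp N^{-3(k-1)}$, independence gives $-\log\Pi(\mathcal B_N)=O(n\log n+\log N)=o(N)$.

Let $\kappa_\theta$ be the density of $\theta(\log(E_k/E_i))_{i<k}$, and let $\|\cdot\|$ denote total variation. For a measure $\mu$ on the interior of $S$, we have $\|\mu^\theta-\mu*\kappa_\theta\|\le\mu(S)\,\E|\xi_1-1|$. By continuity of translations in $L^1$, moving mass within the cells changes its convolution with $\kappa_{\theta_N}$ by $o(1)$, and $\|H_0*\kappa_{\theta_N}-H_0\|\to0$. Hence, for large $N$,
\[
\|H^{\theta_N}-H_0\|\le C\eta,\qquad H\in\mathcal B_N,
\]
where $C$ now denotes constants that depend only on $k$. Couple the two Poisson processes so that they share the storms of $H^{\theta_N}\wedge H_0$. The probability that an unshared storm attains one of the minima is at most $C\eta$, and therefore $\int|f_H-f_0|\le C\eta$. In particular, $P_0\{f_H<(1-\sqrt\eta)f_0\}\le C\sqrt\eta$.

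On $\mathcal Y_N$, \eqref{eq:single} and \eqref{eq:floor} give $f_H(y)\ge(\eta/2)^ke^{-2\sum_iy_i}$. So
\[
g_N(y):=\one_{\mathcal Y_N}(y)\int\log^+\frac{f_0(y)}{f_H(y)}\,\Pi(\dd H\mid\mathcal B_N)
\le g(y):=k\log\frac2\eta+2\sum_iy_i+\log^+f_0(y),
\]
and
\[
\E_0g_N\le h(\eta):=-\log(1-\sqrt\eta)+\sup\big\{\E_0[g\one_B]:P_0(B)\le C\sqrt\eta\big\}.
\]
By (T), $g$ is integrable and $h(\eta)\to0$ as $\eta\to0$. Write $g_N\le(g_N\wedge t)+(g-t)_+$. Apply Hoeffding's inequality to the first term and the strong law to the second, and let $t\to\infty$. This gives $\limsup N^{-1}\sum_lg_N(Y^l)\le h(\eta)$ almost surely. By Jensen's inequality, $\log(\bar f_N/F_N)\ge\log\Pi(\mathcal B_N)-\sum_lg_N(Y^l)$ for large $N$, and \eqref{eq:evidence} follows.

The proof of Lemma~\ref{lem:transfer}, with $\bar f_N$ in place of $q_N$, now shows that $B_N$ is negligible whenever $Q_N(B_N\cap\mathcal E_N)$ decays exponentially, at any rate, for some typical $\mathcal E_N$. If $H_*\ne H_0$, then $\ell_{H_*}(y)\ne\ell_{H_0}(y)$ for some $y$. Hoeffding's inequality for the frequency of $\{Y>y\}$ shows that a neighborhood of $H_*$ is negligible. Compactness and Lemma~\ref{lem:local}(i) give convergence to $H_0$.

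Finally, $H\mapsto P_H(T=\tau)$ is continuous at $H_0$. Indeed, along a sequence $H\to H_0$ the storms can be coupled to converge almost surely, only finitely many of them compete for the minima, and the limiting minimizers are unique. For $H$ near $H_0$, Hoeffding's inequality for the frequency of $\tau$ then gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:observed}}

Here $\E_0$ refers to the pair $(Y,T)$. Write $D_i^0=D_i(H_0,\cdot)$. These functions are positive, since otherwise the set $B$ in the proof of Lemma~\ref{lem:local}(ii) would be $P_0$-null. Also, $\one\{|T|=2\}\log D^0_i(Y)$ is integrable, by \eqref{eq:single} and $D_i^0\le1$. Define the continuous functions
\[
r(w)=\E_0\min(w_1Y_1,w_2Y_2),\qquad v(w)=\E_0|w_1Y_1-w_2Y_2|>0.
\]
Let $I=\{l:|T^l|=1\}$. For $l\in I$, we observe the direction $w^l\propto1/Y^l$ of the single storm. On $\{|T|=1\}$, its law is $\int_0^\infty e^{-t\ell_{H_0}(1/w)}\dd t\,H_0(\dd w)=r(w)H_0(\dd w)$. The $w^l$ are thus almost surely distinct.

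By the Mecke formula for the gamma process, the posterior is the law of $H'+\sum_{l\in I}E_l\delta_{w^l}$, with $H'\sim\Pi$ and independent standard exponentials $E_l$, reweighted by
\[
\exp\Big\{-\sum_l\ell_H(Y^l)\Big\}\prod_{l\notin I}D_1(H,Y^l)D_2(H,Y^l).
\]
Reweighting by $e^{-NH(r)}$ instead gives the law $\tilde\Pi_N$ of $H''+\Gamma_N$, where
\[
H''(\dd w)=\frac{H'(\dd w)}{1+Nr(w)},\qquad\Gamma_N=\sum_{l\in I}\frac{E_l\,\delta_{w^l}}{1+Nr(w^l)}.
\]
The posterior is therefore proportional to $e^{N\Psi_N(H)}\tilde\Pi_N(\dd H)$, with
\[
\Psi_N(H)=H(r)-\frac1N\sum_l\ell_H(Y^l)+\frac1N\sum_{l\notin I}\sum_{i=1}^2\log\frac{D_i(H,Y^l)}{D_i^0(Y^l)}.
\]
Since $N^{-1}\sum_l\max_i(w_iY_i^l)\to r(w)+v(w)$ uniformly in $w$, the first two terms equal $-H(v)+o(1)H(S)$.

We have $D_2^0(y)e^{-\ell_{H_0}(y)}\dd y_2=P_0(Y_1>y_1,Y_2\in\dd y_2)$. Together with \eqref{eq:single}, this gives
\[
\E_0\Big[\one\{|T|=2\}\frac{D_1(H,Y)}{D_1^0(Y)}\Big]=\int\E_0(w_1Y_1-w_2Y_2)_+\,H(\dd w),
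\]
and similarly for $D_2$. The two integrals add up to $H(v)$. The pointwise limit of $\Psi_N$ is thus
\[
\Psi(H)=\E_0\Big[\one\{|T|=2\}\sum_i\Big\{\log\frac{D_i(H,Y)}{D_i^0(Y)}-\frac{D_i(H,Y)}{D_i^0(Y)}\Big\}\Big].
\]
It is maximal only if $\nabla\ell_H=\nabla\ell_{H_0}$ almost everywhere, that is, only at $H_0$.

Let $\mathcal C$ be a closed set that does not contain $H_0$. We follow \citet{W49}. For large $N$,
\[
\Psi_N(H)\le-\tfrac12H(S)\min v+2\log^+H(S)+O(1),
\]
which disposes of large masses. For each $H_*\in\mathcal C$, the supremum of $\log D_i(H,Y)$ over a shrinking compact neighborhood of $H_*$ is bounded above and decreases almost surely to $\log D_i(H_*,Y)$. Monotone convergence, the strong law and a finite cover give
\begin{equation}\label{eq:wald}
\limsup_N\sup_{H\in\mathcal C}\Psi_N(H)<\Psi(H_0)\quad\text{almost surely}.
\end{equation}

It remains to bound the normalizing constant from below. Let $H_0^\circ$ be the restriction of $H_0$ to the interior of $S$. Apply the strong law with $r+1/N$ bounded between $r$ and $r+\delta$, and let $\delta\to0$. This shows that $\Gamma_N\to H_0^\circ$ almost surely. For almost all data and every compact neighborhood $U$ of $H_0^\circ$, we thus have $\tilde\Pi_N(\Gamma_N\in U)\to1$.

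Fix $\eta>0$. Since $Nr\le N^{-2}$ on $S_{i,N}$, the independent event
\[
H''(S_{i,N})-H_0(\{e_i\})\in[\eta,2\eta]\ \ (i=1,2),\qquad H''\big(S\setminus(S_{1,N}\cup S_{2,N})\big)\le\eta
\]
has probability $e^{-o(N)}$. On the intersection of the two events, \eqref{eq:floor} gives, for large $N$ and all $l\le N$,
\[
D_i(H,Y^l)\ge\inf_{\Gamma\in U}D_i(\Gamma,Y^l)+H_0(\{e_i\})+\eta/2 .
\]
As $U$ shrinks, the right-hand side increases to $D_i^0(Y^l)+\eta/2$. For small $U$, we also have $H(v)\le H_0(v)+6\eta$, because $v\le1$. By the strong law, $\Psi_N\ge\Psi(H_0)-8\eta$ on this intersection, for small $U$ and large $N$. As $\eta$ is arbitrary, $\liminf N^{-1}\log\int e^{N\Psi_N}\dd\tilde\Pi_N\ge\Psi(H_0)$. With \eqref{eq:wald}, this shows that the posterior mass of $\mathcal C$ decays exponentially. \qed

\section{Proofs postponed from Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:priors}]
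(i) With positive probability, $H(S)<k+\eta$ and $H(\{w_i>2/3\})>1-\eta$ for all $i$. By countability, there are fixed disjoint finite index sets $I_1,\dots,I_k$ such that
\[
\Pi\Big\{\sum_aJ_a\le k+\eta,\ \sum_{a\in I_i}J_a\ge1-\eta\text{ for all }i\Big\}>0.
\]
Independently of $J$, we have $W_{a,i}\ge1-N^{-4}$ for all $i$ and $a\in I_i$ with probability at least a negative power of $N$. This proves (A). On the same event, $m_i(H)=1+O(\eta)$ for large $N$. Standardization then multiplies the weights by $1+O(\eta)$, leaves the atoms of $I_i$ in $S_{i,N}$, and gives total mass $k$. So (A) is preserved.

(ii) Condition (A) follows from (i). The probabilities $J_aW_{a,i}/m_i(H)$ have the same law under the three priors, so we use the gamma prior. The points $J_aW_{a,i}$ form a Poisson process with Laplace exponent $\chi(u)=\int\log(1+uw_i)\,\alpha(\dd w)$. As in \citet{JLP09}, the identity $m^{-n}=\int_0^\infty u^{n-1}e^{-um}\dd u/(n-1)!$ and the Mecke formula give
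\[
d_{n,i}=\frac1{(n-1)!}\int_0^\infty\{u\chi'(u)\}^{n-1}\chi'(u)e^{-\chi(u)}\,\dd u .
\]
Since $u\chi'(u)\le\alpha(S)$ and $\int_0^\infty\chi'e^{-\chi}=1$, we obtain \eqref{eq:dn}, and hence (B).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:models}]
In each family, $Z$ has a density, given by the sum of \eqref{eq:ST} over $\tau$, and $H_0$ has a positive continuous density on the interior of $S$. So $f_0\ge s_{H_0}>0$. Dropping the constraints on the coordinates outside $A$ bounds $\omega(A,z)$ by the density at $z_A$ of the exponent measure of $Z_A$. The subvector $Z_A$ belongs to the same family, and the explicit formulas in \citet[Section~4 and Appendix~A]{DEO17} bound this density by $C\prod_i(z_i+1/z_i)^p$ for some $C$ and $p$. Hence $\log^+f_0(y)\le C'(1+\sum_i|\log y_i|)$, and $\Delta<\infty$.

Now let $w$ approach an interior point of the face $\{w_i=0\}$. The spectral density decays faster than any power of $w_i$ in the H\"usler--Reiss model. It is of order $w_i^{\alpha_i-1}$ in the Dirichlet model with $i$th parameter $\alpha_i$, and of order $w_i^{(k-1)/\beta-2}$ in the logistic model. In the stated cases it tends to zero for some $i$, so $H_0$ dominates no positive multiple of $G$.
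\end{proof}

\end{document}
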